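# Least squares for cardinal paired comparisons: many items and heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Iliopoulos and Davidov characterized the comparison graphs on which least squares is strongly consistent when the number of items is fixed. We allow any number of items. For every connected graph and every $q>1$, the worst sup-norm risk over errors with unit $q$th moment is found up to a factor depending only on $q$. It is the Gaussian risk plus the weak $\ell_q$ norm of the leverages. Necessary and sufficient conditions for uniform consistency are obtained in probability for every $q\ge1$, and with probability one for $q=1$ and every $q>2$. For $1<q\le 2$ the almost sure criterion is necessary, and is sufficient given any higher moment. For $1<q<2$ the higher moment cannot be dropped.

## 1 Introduction

Teams, products and algorithms are often ranked from numerical comparisons made two at a time. In large applications there are many items, the schedule is irregular, and a few outcomes are extreme. This paper asks when least squares still recovers all the merits at once.

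Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected multigraph with $K\ge2$ vertices, the items, and $n$ edges, one for each comparison. An edge $e$ with ends $e^+$ and $e^-$ carries the observation
$$Y_e=\mu_{e^+}-\mu_{e^-}+\epsilon_e, \tag{1}$$
where the errors are independent with mean zero. The merit vector $\mu$ and its least squares estimator (LSE) $\widehat\mu$ are both normalized to sum to zero.

Singh, Iliopoulos and Davidov (2024), henceforth SID, treat fixed $K$ and IID integrable errors in their Theorem 3.2. They show that $\widehat\mu\to\mu$ almost surely if and only if the smallest number of comparisons along some spanning tree diverges. For $K\to\infty$, their Theorems 5.1 and 5.2 bound the maximal error on complete and Erdős–Rényi graphs with subgaussian errors. Recent entrywise bounds on general graphs concern binary outcomes (Chen 2023; Han, Luo and Xu 2026; Yang and Ma 2026), where heavy tails do not arise. We add three results.

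1. A bound on the maximal error that holds on every graph, needs only finite variances, and has no factor depending on $K$ (Theorem 3.1).
2. The exact order of the worst risk under a $q$th moment for $q>1$, and a characterization of uniform consistency in probability for all $q\ge1$ (Theorems 3.2 and 4.1).
3. A strong law for graphs that gain both comparisons and items (Theorem 4.2). Its conditions are necessary and sufficient for $q=1$ and for $q>2$. The strong law of SID is the case of $q=1$ and fixed $K$.

Section 2 introduces the graph quantities. Sections 3 and 4 give the finite and large sample theory, and Section 5 gives examples. Section 6 discusses earlier work and the one case left open. Proofs are in the Supplement.

## 2 Least squares on graphs: leverages and elementary properties

Let $\mathbf M$ be the incidence matrix, with rows $(1_{e^+}-1_{e^-})^\top$, and let $\mathbf N=\mathbf M^\top\mathbf M$ be the Laplacian. Then
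$$\widehat\mu-\mu=\sum_e\epsilon_ex_e,\qquad x_e=\mathbf N^+(1_{e^+}-1_{e^-}).$$
We measure error by the range $\|f\|=\max f-\min f$. If $f$ sums to zero, then $\|f\|_\infty\le\|f\|\le2\|f\|_\infty$. The Euclidean norm is written $|\cdot|_2$.

The unit current from $u$ to $v$ is $I_{uv}=\mathbf M\mathbf N^+(1_u-1_v)$, so $I_{uv}(e)=x_e(u)-x_e(v)$. The effective resistance is $R(u,v)=|I_{uv}|_2^2$. The leverage of $e$ is $R_e=R(e^+,e^-)\le1$. With $g_e$ IID standard normal, define
$$\rho=\max_{u,v}R(u,v),\qquad \gamma=\mathbb E\Big\|\sum_e g_ex_e\Big\|,$$
$$\Lambda_q=\sup_{t>0}\,t\,\#\{e:R_e\ge t\}^{1/q},\qquad \ell=\max_{u,v}\sum_e|I_{uv}(e)|.$$
All four depend only on the graph, and $\sqrt\rho\le\sqrt{\pi/2}\,\gamma$. Ding, Lee and Peres (2012) showed that $n\gamma^2$ is within absolute constant factors of the cover time of $\mathcal G$.

A sequence of connected graphs $\mathcal G_s$ is *nested* if $\mathcal V_s\subseteq\mathcal V_{s+1}$ and $\mathcal E_s\subseteq\mathcal E_{s+1}$, and old observations are retained. The index $s$ marks quantities computed at stage $s$, and currents are zero on absent edges. Write $\mathcal V(A)$ for the set of ends of the edges in $A$, and $\mathcal D(f)=\sum_e|f(e^+)-f(e^-)|_2^2$ for the energy of a scalar or vector valued $f$.

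**Lemma 2.1.**

*(i) $|f(u)-f(v)|^2\le R(u,v)\mathcal D(f)$. In particular, a cut separating $u$ from $v$ has at least $1/R(u,v)$ edges.*

*(ii) A linear combination of $\{x_e:e\in A\}$ is harmonic off $\mathcal V(A)$ and attains its extremes on $\mathcal V(A)$. Moreover $\|x_e\|=R_e$ and $|I_{uv}(e)|\le\min\{R_e,R(u,v)\}$.*

*(iii) For nested graphs, $s\le s'$, $u,v\in\mathcal V_s$ and $e\in\mathcal E_s$,*
$$|I^s_{uv}-I^{s'}_{uv}|_2^2=R^s(u,v)-R^{s'}(u,v),\qquad |I^s_{uv}(e)-I^{s'}_{uv}(e)|^2\le\rho_s(R^s_e-R^{s'}_e).$$

For $q\ge1$ we use the following class of errors.

**Condition 2.1.** *The errors are independent with mean zero, and every $|\epsilon_e|$ has the law of $|\epsilon|$, where $\mathbb E|\epsilon|^q<\infty$.*

This includes IID errors. Unlike the IID assumption, it does not depend on which item of a comparison is listed first.

## 3 Finite sample theory

**Theorem 3.1.** *There is an absolute constant $C$ such that, on every connected graph and for all independent mean zero errors with variances at most $\sigma^2$,*
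$$\mathbb E\|\widehat\mu-\mu\|\le C\sigma\gamma+C\int_0^\infty\log\{1+\psi(t)\}\,dt,\qquad \psi(t)=\sum_e\mathbb P(R_e|\epsilon_e|>t).$$

Here $\psi(t)$ is the expected number of observations that alone move an estimated merit difference by more than $t$. Its logarithm takes the place of the usual factor $\log K$.

**Theorem 3.2.** *Let $q>1$. On every connected graph,*
$$c_q(\gamma+\Lambda_q)\le\sup\mathbb E\|\widehat\mu-\mu\|\le C_q(\gamma+\Lambda_q),$$
*where the supremum is over errors satisfying Condition 2.1 with $\mathbb E|\epsilon|^q\le1$, and the positive constants depend only on $q$. The lower bound holds already for IID symmetric errors. If $q<2$, then $\gamma\le C_q\Lambda_q$.*

The risk under particular laws can also be found.

**Corollary 3.1.** *For IID Student errors with $\nu>2$ degrees of freedom, $\mathbb E\|\widehat\mu-\mu\|$ has order $\gamma+(\sum_eR_e^\nu)^{1/\nu}$, with constants depending only on $\nu$.*

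**Remark 3.1.** Theorem 3.2 fails for general sums of vectors. Take the unit vectors of $\mathbb R^n$, with the norm that adds the $k$ largest absolute coordinates. The analogues of $\gamma$ and $\Lambda_q$ are $O(k\sqrt{\log n})$ and $n^{1/q}$. Errors equal to $\pm(n/k)^{1/q}$ with probability $k/n$, and to zero otherwise, give an expected norm of order $k^{1-1/q}n^{1/q}$.

## 4 Large sample theory

Let $\mathcal G_s$ be any sequence of connected graphs. The law of $|\epsilon|$ does not depend on $s$.

**Condition 4.1.** *$\gamma_s\to0$ and $\sup_s\Lambda_q(\mathcal G_s)<\infty$. If $q=1$, then also $\sup_s\ell_s<\infty$.*

**Theorem 4.1.** *Let $q\ge1$. Then $\|\widehat\mu_s-\mu_s\|\to0$ in probability for all errors satisfying Condition 2.1 if and only if Condition 4.1 holds. For $q<2$, the requirement $\gamma_s\to0$ may be replaced by $\rho_s\to0$.*

The first part of Condition 4.1 is needed however light the tails are.

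**Proposition 4.1.** *If $\|\widehat\mu_s-\mu_s\|\to0$ in probability for one nondegenerate law of IID errors, then $\gamma_s\to0$.*

Now let the graphs be nested. Let $r_e$ be the leverage of $e$ at the stage when it arrives, which by Lemma 2.1(iii) is its largest leverage. Put
$$\Lambda_q^*=\sup_{t>0}\,t\,\#\{e:r_e\ge t\}^{1/q},\qquad \Gamma_s=\mathbb E\sup_{s'\ge s}\Big\|\sum_{e\in\mathcal E_{s'}}g_ex_e^{s'}\Big\|.$$

**Condition 4.2.** *$\Gamma_s\to0$ and $\Lambda_q^*<\infty$. If $q=1$, then also $\sup_s\ell_s<\infty$.*

**Theorem 4.2.** *Let the graphs be nested and let $q\ge1$.*

*(a) Condition 4.2 is necessary for $\|\widehat\mu_s-\mu_s\|\to0$ almost surely for all errors satisfying Condition 2.1.*

*(b) It is also sufficient if $q=1$, if $q>2$, or if $q=2$ and $\rho_s=O(n_s^{-c})$ for some $c>0$.*

*(c) For $1<q\le2$ it is sufficient when $|\epsilon|$ has a finite moment of some order greater than $q$.*

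*(d) For every $1<q<2$ there are nested graphs satisfying Condition 4.2, and IID symmetric errors with finite $q$th moment, for which almost sure convergence fails.*

*For $q<2$, the requirement $\Gamma_s\to0$ may be replaced by $\rho_s\to0$.*

For $q\ge2$, the following bound helps to check that $\Gamma_s\to0$.

**Lemma 4.1.** $\Gamma_s\le C\sup_{s'\ge s}\sqrt{\rho_{s'}\log K_{s'}}$.

Since $\sum_eR_e=K-1$, we always have $K-1\le\Lambda_q\sum_{k\le n}k^{-1/q}$. Consistency over the class in Condition 2.1 therefore requires $K=O(n^{1-1/q})$ when $q>1$, and $K=O(\log n)$ when $q=1$. Examples 5.2 and 5.3 attain these orders.

## 5 Illustrative examples

**Example 5.1 (Fixed $K$).** The $a$th comparison of a given pair has $r_e\le1/a$, so $\Lambda_1^*\le\binom K2$. The edges joining a pair carry a total current of at most one, so $\ell\le\binom K2$.

Let $m$ be the largest value, over spanning trees, of the smallest multiplicity on the tree. Then $\rho\le(K-1)/m$. Some cut has all multiplicities at most $m$, so $\rho\ge4/(K^2m)$. For $q=1$, Condition 4.2 thus reduces to $m\to\infty$, the condition of SID.

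**Example 5.2 (Balanced graphs).** Let $d=2n/K$ and suppose that all resistances between distinct items have order $1/d$. This holds for complete graphs. It also holds with probability tending to one for Erdős–Rényi graphs with $Kp/\log K\to\infty$ (von Luxburg, Radl and Hein 2014). Given such a graph, the worst risk for $q>1$ has order
$$\sqrt{\frac{\log K}{d}}+\frac{K^{1/q}}{d^{1-1/q}}.$$
The first term is the subgaussian rate of SID. As $K\to\infty$, consistency over the whole class holds exactly when $d$ is at least of order $K^{1/(q-1)}$. Thus a guarantee under finite variance alone needs of order $K^2$ comparisons.

**Example 5.3 (A first moment and infinitely many items).** At stage $s$ take a star with $2^s$ leaves, in which leaf $i$ has been compared with the center $2^{2^s+i}$ times. No multiplicity is ever repeated, so $\Lambda_1^*\le2$. Also $\ell_s=2$ and $\rho_s\to0$. The LSE is therefore strongly and uniformly consistent for all IID mean zero errors, while $K$ has order $\log n$.

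## 6 Discussion

The results relate to earlier work as follows.

1. **Strong laws (Theorem 4.2).** Counting conditions on weights originate with Jamison, Orey and Pruitt (1965). For weighted sums and regression of fixed dimension, see Lai, Robbins and Wei (1979), Chen, Zhu and Fang (1996), and Jin and Chen (1999). Here the dimension is unbounded and the convergence is uniform over coordinates.

2. **General graphs (Theorems 3.2 and 4.1).** The link between least squares and resistance is well known (Barooah and Hespanha 2007). Christoforou et al. (2020) use a condition akin to bounded $\ell$ to obtain sufficient conditions for binary data. The Bradley–Terry bounds of Han, Luo and Xu (2026) and Yang and Ma (2026) involve the algebraic connectivity and powers of $\log K$. They concern nonlinear estimators and are not consequences of our results.

3. **Maximal inequalities (Theorem 3.1).** Lemma 8 of Chernozhukov, Chetverikov and Kato (2015) gives a bound of order $\sigma\sqrt{\rho\log K}+(\mathbb E\max_eR_e^2\epsilon_e^2)^{1/2}\log K$. The refined bounds of Basu and Kuchibhotla (2025) and Chang (2026) also depend on the dimension. Remark 3.1 shows that removing this dependence requires the structure of the graph.

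4. **Methods.** Lemma A.1 uses disjointly supported test functions, as in Lee, Oveis Gharan and Trevisan (2014). Lemma A.2 combines the double sampling of Haussler and Welzl (1987) with random terminals for a walk, as in Durfee et al. (2019). Gaussian comparison with an additive error, used in Lemma A.5, appears in Chatterjee (2005). Lemma A.8 is the Rademacher–Menshov argument.

One case is not settled. For $q=2$ we do not know whether Condition 4.2 implies the strong law when there is no higher moment and $\rho_s$ decays more slowly than every power of $n_s$.

## A Supplement

Constants $C$ may change from line to line. Variables named $g$ are standard normal and $\kappa_e$ are symmetric signs, all independent of each other and of everything else. We use four classical facts (Ledoux and Talagrand 1991, Chapters 2–4 and 6; van der Vaart and Wellner 1996, Corollary 2.2.8). In (T1) and (T4) the seminorm is arbitrary.

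**(T1) Symmetrization and contraction.** For vectors $y_e$ and independent mean zero $\epsilon_e$,
$$\mathbb E\Big\|\sum\epsilon_ey_e\Big\|\le2\,\mathbb E\Big\|\sum\kappa_e\epsilon_ey_e\Big\|\le\sqrt{2\pi}\,\mathbb E\Big\|\sum g_e\epsilon_ey_e\Big\|.$$
For numbers $a_e$, $\mathbb E\|\sum a_eg_ey_e\|\le\max|a_e|\,\mathbb E\|\sum g_ey_e\|$.

**(T2) Gaussian maxima.** The expected maximum of $Q$ centered normal variables with variances at most $w^2$ is at most $w\sqrt{2\log Q}$. If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$ (Sudakov–Fernique).

**(T3) Dudley's bound.** Let $Y$ be a centered Gaussian process on a finite set, with $L^2$ distance $d$ and covering numbers $Q(\delta)$. Then
$$\mathbb E\max_{d(u,v)\le\delta_0}|Y(u)-Y(v)|\le C\int_0^{\delta_0}\sqrt{\log Q(\delta)}\,d\delta.$$

**(T4) Lévy and Hoffmann-Jørgensen.** For independent symmetric vectors $X_e$, $\mathbb P(\max\|X_e\|>t)\le2\mathbb P(\|\sum X_e\|>t)$. If also $\|X_e\|\le b$, then $(\mathbb E\|\sum X_e\|^p)^{1/p}\le C_p(\mathbb E\|\sum X_e\|+b)$ for $p\ge1$.

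### Proof of Lemma 2.1

Since $\mathbf M^\top I_{uv}=1_u-1_v$, we have $\langle I_{uv},\mathbf Mf\rangle=f(u)-f(v)$. Cauchy–Schwarz gives (i); for cuts, take $f$ to be an indicator. Part (ii) is the maximum principle, applied to the linear combination and to $\mathbf N^+(1_u-1_v)$.

For (iii), the vector $I^s_{uv}-I^{s'}_{uv}$ is annihilated by $\mathbf M_{s'}^\top$, so it is orthogonal to every current of stage $s'$. This gives the first identity. Since $I_{uv}(e)=\langle I_{uv},I_{e^+e^-}\rangle$, it also gives
$$I^s_{uv}(e)-I^{s'}_{uv}(e)=\langle I^s_{uv}-I^{s'}_{uv},\,I^s_{e^+e^-}-I^{s'}_{e^+e^-}\rangle .$$
Apply Cauchy–Schwarz. ∎

### Proof of Theorem 3.1

We group the errors by the size of $R_e|\epsilon_e|$. Lemmas A.1–A.4 show that each group can be studied on a small set of vertices. Lemma A.5 then compares all groups at once with one Gaussian process.

**Lemma A.1.** *For a Euclidean valued map $\Phi$ on $\mathcal V$ and $\delta>0$, the set $\mathcal V$ splits into at most $1+32\rho\mathcal D(\Phi)/\delta^2$ cells whose images have diameter at most $\delta$.*

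*Proof.* Take a maximal set $v_1,\dots,v_Q$ whose images are at mutual distance at least $\delta/2$, and assign each vertex to a nearest one. The functions $f_i=(\delta/4-|\Phi-\Phi(v_i)|_2)_+$ have disjoint supports. At most two of them vary along any edge, so $\sum_i\mathcal D(f_i)\le2\mathcal D(\Phi)$. If $Q\ge2$, then $\|f_i\|=\delta/4$, and Lemma 2.1(i) gives $\mathcal D(f_i)\ge\delta^2/(16\rho)$. ∎

For nonempty $S\subseteq\mathcal V$, let $H_Sf$ agree with $f$ on $S$ and be harmonic elsewhere. Let $p_e(v)$ be the probability that the simple random walk from $v$ reaches an end of $e$ strictly before it reaches $S$. The function $x_e-H_Sx_e$ vanishes on $S$, is bounded in absolute value by $R_e$, and is harmonic off $S\cup\{e^+,e^-\}$. Optional stopping gives
$$|x_e(v)-H_Sx_e(v)|\le R_e\,p_e(v). \tag{A.1}$$

**Lemma A.2.** *Let $A$ contain each edge independently with probability $\nu_e$, where $\sum\nu_e\le m$ and $m\ge1$. There is a nonrandom set $S$ with $1\le|S|\le7m$, containing the ends of all edges with $\nu_e=1$, such that*
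$$\max_v\sum_e\nu_ep_e(v)\le\mathbb E\max_v\sum_{e\in A}p_e(v)\le C\log(2m).$$

*Proof.* The first inequality is Jensen's. For the second, let $A'$ be an independent copy of $A$, and let $S$ consist of $\mathcal V(A')$ and one fixed vertex. The function $F=\sum_{e\in A}p_e$ vanishes on $S$ and is harmonic off $S\cup\mathcal V(A)$. Its maximum is therefore zero or is attained at an end of an edge of $A$.

Fix an edge $f$, an end $w$ of $f$, and an infinite walk from $w$ independent of $(A,A')$. List the edges other than $f$ in the order in which the walk first meets an end, breaking ties by a fixed rule. Let $Z$ count the edges of $A\setminus\{f\}$ met strictly before $S$.

If $Z\ge l$, the first $l$ listed members of $A\cup A'$ all lie outside $A'$. Given $A\cup A'$, its members belong to $A'$ independently, each with probability at least $1/2$. Hence $\mathbb P(Z\ge l)\le2^{-l}$ and $\mathbb E(3/2)^Z\le2$.

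Now $F(w)\le1+\mathbb E(Z\mid A,A')$, and $Z$ is independent of the event $\{f\in A\}$. Applying Jensen's inequality and summing over $f$ and its two ends,
$$\mathbb E(3/2)^{\max F}\le1+\sum_f\nu_f\cdot2\cdot\tfrac32\cdot2\le1+6m.$$
Thus $\mathbb E\max F\le C\log(2m)$. By Markov's inequality, some realization of $A'$ has both $|A'|\le3m$ and $\mathbb E(\max F\mid A')\le3C\log(2m)$. ∎

Given weights $w_e\in[0,1]$, put $\Phi(v)=(w_ex_e(v))_{e\in\mathcal E}$ and $d(u,v)=|\Phi(u)-\Phi(v)|_2$. The map $H_S\Phi$ takes values in $U=\operatorname{span}\Phi(S)$.

For a unit vector $a$ we have $\mathcal D(\langle a,\Phi\rangle)\le1$, because $\mathbf M\mathbf N^+\mathbf M^\top$ is a projection. Harmonic extension does not increase energy. Summing over an orthonormal basis of $U$ gives
$$\mathcal D(H_S\Phi)\le|S|. \tag{A.2}$$

**Lemma A.3.** *With $b^2=\sum w_e^2R_e^2$, the covering numbers of $(\mathcal V,d)$ satisfy $Q(\delta)\le\{2+(b+\sqrt\rho)/\delta\}^C$.*

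*Proof.* Let $\eta=c\delta/(1+b/\delta)$. Apply Lemma A.2 with $\nu_e=\min(1,w_e^2R_e^2/\eta^2)$ and $m=1+b^2/\eta^2$. Edges with $\nu_e=1$ have $p_e=0$, so (A.1) gives
$$|\Phi(v)-H_S\Phi(v)|_2^2\le\eta^2\sum_e\nu_ep_e(v)\le C\eta^2\log(2m)\le\delta^2/16$$
when $c$ is a small absolute constant. Apply Lemma A.1 to $H_S\Phi$ with diameter $\delta/2$, and use (A.2). ∎

**Lemma A.4.** *Let $\xi_e$ be independent, with $R_e|\xi_e|\le t$, $w_e^2=\mathbb E\xi_e^2\le1$ and $\sum\mathbb P(\xi_e\ne0)\le m$, where $m\ge1$. Put*
$$X=\sum g_e\xi_ex_e,\qquad Y=\sum g_ew_ex_e,\qquad L=\log(1+m+\sqrt\rho/t).$$
*There is a nonrandom map $\pi:\mathcal V\to\mathcal V$ with $\log|\pi(\mathcal V)|\le CL$ and*
$$\mathbb E\max|X-X\circ\pi|+\mathbb E\max|Y-Y\circ\pi|\le CtL.$$

*Proof.* Take $S$ from Lemma A.2 for $A=\{e:\xi_e\ne0\}$. By Lemma A.1 and (A.2), $\mathcal V$ splits into at most $1+32\rho|S|^2/t^2$ cells on which $H_S\Phi$ has diameter at most $t/\sqrt{|S|}$. Let $\pi$ send each cell to one of its points.

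The function $X-H_SX$ vanishes on $S$ and is harmonic off $S\cup\mathcal V(A)$. Its largest absolute value is thus attained on $\mathcal V(A)$, unless it is zero. Given $\xi$, its variance at $v$ is at most $t^2F(v)$ by (A.1), where $F=\sum_{e\in A}p_e$. By (T2), Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\max|X-H_SX|\le t\sqrt{2\,\mathbb E\max F\cdot\mathbb E\log(1+4|A|)}\le CtL.$$

Next, $H_SX(v)=\langle Z,H_S\Phi(v)\rangle$, where $Z_e=g_e\xi_e/w_e$ and $0/0=0$. The covariance of $Z$ is at most the identity, so its projection on $U$ has expected length at most $\sqrt{|S|}$. Hence $\mathbb E\max|H_SX-(H_SX)\circ\pi|\le t$. This proves the bound for $X$.

For $Y$, note that $w_e^2R_e^2\le t^2\mathbb P(e\in A)$. Thus $b\le t\sqrt m$. Also $|\Phi-H_S\Phi|_2\le Ct\sqrt L$ by (A.1) and Lemma A.2, so $d(v,\pi v)\le Ct\sqrt L$. Lemma A.3 gives $\log Q(\delta)\le C\{L+\log_+(t/\delta)\}$, and (T3) completes the proof. ∎

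**Lemma A.5.** *Let $T$ be finite, and let $c_\tau\in\mathbb R^{\mathcal E}$ for $\tau\in T$ satisfy $|c_\tau(e)-c_{\tau'}(e)|\le2b_e$. For $k$ in a finite set, let $\xi_{ek}$ be a function of $\epsilon_e$ with $b_e|\xi_{ek}|\le t_k$. Put $w_{ek}^2=\mathbb E\xi_{ek}^2$ and suppose that $\sum_kw_{ek}^2\le1$. Define*
$$X_k(\tau)=\sum_eg_{ek}\xi_{ek}c_\tau(e),\qquad Y_k(\tau)=\sum_eg_{ek}w_{ek}c_\tau(e).$$
*Let $\pi_k:T\to T$ be nonrandom with $Q_k$ values, and let $a_k=\mathbb E\max|X_k-X_k\circ\pi_k|+\mathbb E\max|Y_k-Y_k\circ\pi_k|$. Then*
$$\mathbb E\max_\tau\sum_kX_k(\tau)\le\sqrt2\,\mathbb E\max_\tau\langle g,c_\tau\rangle+\sum_k\big(\sqrt2\,a_k+3t_k\log Q_k\big).$$

*Proof.* Let
$$\Delta_k=\max_{\tau,\tau'\in\pi_k(T)}\sum_e(\xi_{ek}^2-2w_{ek}^2)\{c_\tau(e)-c_{\tau'}(e)\}^2\ge0.$$
Any variable $W\in[0,1]$ satisfies $\mathbb E\exp(W)\le\exp(2\mathbb EW)$. Apply this to the independent variables $\xi_{ek}^2\{c_\tau(e)-c_{\tau'}(e)\}^2/(4t_k^2)$ and sum over pairs. We get $\mathbb E\exp\{\Delta_k/(4t_k^2)\}\le Q_k^2$, so $\mathbb E\Delta_k\le8t_k^2\log Q_k$.

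Given the errors, $\sum_kX_k(\pi_k\tau)$ is a Gaussian process. Its increment variances are at most those of
$$\sum_k\Big\{\sqrt2\,Y_k(\pi_k\tau)+\sqrt{\Delta_k/2}\;g'_{k,\pi_k\tau}\Big\}.$$
By (T2) the expected maxima are ordered in the same way, and the $k$th added term contributes at most $\mathbb E\sqrt{\Delta_k\log Q_k}\le3t_k\log Q_k$. Removing the maps $\pi_k$ on both sides costs at most $\sqrt2\sum a_k$. Finally, $\sum_kY_k$ has increment variances at most those of $\langle g,c_\tau\rangle$, so (T2) applies again. ∎

*Proof of the theorem.* By scaling take $\sigma=1$. For $k\in\mathbb Z$ let
$$t_k=2^k,\qquad \xi_{ek}=\epsilon_e1\{t_k/2<R_e|\epsilon_e|\le t_k\},\qquad m_k=\psi(t_k/2).$$
By (T1) it suffices to bound $\mathbb E\|\sum_kX_k\|$, where $X_k=\sum_eg_{ek}\xi_{ek}x_e$. By dominated convergence we may restrict $k$ to a finite range.

If $m_k<1$, the triangle inequality gives $\mathbb E\|X_k\|\le t_km_k\le2t_k\log(1+m_k)$.

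For the remaining $k$, apply Lemma A.5 with $T=\mathcal V$, $c_v(e)=x_e(v)$, $b_e=R_e$ and the maps of Lemma A.4. By symmetry the expected range is twice the expected maximum. For $m_k\ge1$,
$$\log(1+m_k+\sqrt\rho/t_k)\le2\log(1+m_k)+\log_+(\sqrt\rho/t_k).$$
Altogether,
$$\mathbb E\Big\|\sum_kX_k\Big\|\le\sqrt2\,\gamma+C\sum_kt_k\log(1+m_k)+C\sum_kt_k\log_+(\sqrt\rho/t_k).$$
Since $\psi$ is nonincreasing, the first sum is at most $4\int_0^\infty\log(1+\psi)$. The second is at most $C\sqrt\rho\le C\gamma$. ∎

### Proof of Theorem 3.2

Condition 2.1 gives
$$\psi(t)=\mathbb E\,\#\{e:R_e|\epsilon|>t\}\le(\Lambda_q/t)^q.$$
For $q\ge2$ the upper bound follows from Theorem 3.1.

Let $1<q<2$, and introduce Gaussian multipliers by (T1). By the triangle inequality, the errors with $R_e|\epsilon_e|>\Lambda_q$ contribute at most
$$\Lambda_q\psi(\Lambda_q)+\int_{\Lambda_q}^\infty\psi(t)\,dt\le\frac{q\Lambda_q}{q-1}.$$
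For $k\ge0$, let $t=2^{-k}\Lambda_q$ and $A=\{e:t/2<R_e|\epsilon_e|\le t\}$. Then $\mathbb E|A|\le m=2^{(k+1)q}$. By Lemma 2.1(ii), $\|\sum_{e\in A}g_e\epsilon_ex_e\|$ is a maximum of at most $4|A|^2$ conditionally normal variables, each with variance at most $t^2|A|$. By (T2), Cauchy–Schwarz and Jensen's inequality, its expectation is at most $2t\sqrt{m\log(1+2m)}$. Since $q<2$, the sum over $k$ is at most $C_q\Lambda_q$. Applied to normal errors, this also proves $\gamma\le C_q\Lambda_q$.

For the lower bound, scaled normal errors give $c_q\gamma$. Next choose $k$ with $\Lambda_q=k^{1/q}R_{(k)}$, where $R_{(k)}$ is the $k$th largest leverage. Let $\epsilon$ equal each of $\pm k^{1/q}$ with probability $1/(2k)$, and zero otherwise. Then $\max_eR_e|\epsilon_e|\ge\Lambda_q$ with probability at least $1/2$. By (T4) the risk is at least $\Lambda_q/4$. ∎

### Proof of Corollary 3.1

Let $a^\nu=\sum R_e^\nu$. The Student tail gives $\psi(t)\le C_\nu(a/t)^\nu$, so Theorem 3.1 yields the upper bound. Since $a\ge\max R_e$, we also have $\psi(a)\ge c_\nu$, and (T4) bounds the risk below by $c_\nu a$. A Student variable is a normal variable times an independent positive scale, so Jensen's inequality bounds the risk below by $c_\nu\gamma$. ∎

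### Proof of Theorem 4.1

The case $q=1$ rests on a law of large numbers that is uniform over cuts. For $U\subset\mathcal V_s$, let $|\partial_sU|$ be the number of edges of $\mathcal G_s$ leaving $U$, and put
$$\epsilon_s(U)=\sum_{e\in\mathcal E_s}\epsilon_e\{1_U(e^+)-1_U(e^-)\}.$$
Take $f=\mathbf N_s^+(1_u-1_v)$ and $U_y=\{f>y\}$. Then $\langle I^s_{uv},\epsilon\rangle=\int\epsilon_s(U_y)\,dy$ and $\sum_e|I^s_{uv}(e)|=\int|\partial_sU_y|\,dy$. Therefore
$$\|\widehat\mu_s-\mu_s\|\le\ell_s\max_{\emptyset\ne U\ne\mathcal V_s}\frac{|\epsilon_s(U)|}{|\partial_sU|}. \tag{A.3}$$

**Lemma A.6.** *Consider a finite or infinite nested sequence with $\Lambda_1^*\le\lambda$, and assume Condition 2.1 with $q=1$. For $\delta>0$,*
$$\mathbb P\big(|\epsilon_s(U)|>\delta2^j\text{ for some }s,U\text{ with }|\partial_sU|\le2^j\big)\le\beta_j,$$
*where $\sum_{j\ge0}\beta_j<\infty$, and $\beta_j$ depends only on $j,\delta,\lambda$ and the law of $|\epsilon|$.*

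*Proof.* Let $k=2^j$, and call a cut *small* if it has at most $k$ edges. By Lemma 2.1(i), every edge of a small cut belongs to $B=\{e:r_e\ge1/k\}$, and $|B|\le\lambda k$. Fix $\eta\in(0,1)$ with $\lambda\eta\,\mathbb E|\epsilon|\le\delta/4$. The set $B_0=\{e:r_e>1/(\eta k)\}\subseteq B$ has at most $\lambda\eta k$ elements.

Call two vertices equivalent at stage $s$ if no small cut of $\mathcal G_s$ separates them. This is an equivalence relation, and equivalent vertices remain so at later stages. Any two classes, from any two stages, are therefore disjoint or nested.

Call a set *heavy* if at some stage it is a class with at least $\eta k$ outgoing edges. These edges lie in $B$. Minimal heavy sets are disjoint, so there are at most $2\lambda/\eta$ of them. Form a set $W$ by choosing one vertex from each. Every heavy set meets $W$.

Suppose $e\notin B_0$ lies in a small cut at some stage. When $e$ arrives, its ends are in different classes. By Lemma 2.1(i), each of these classes has at least $1/r_e\ge\eta k$ outgoing edges, so both are heavy. Label $e$ by a pair $(w,w')\in W^2$ whose entries are equivalent to $e^+$ and $e^-$ at that stage.

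If $U$ defines a small cut of $\mathcal G_s$, it is a union of classes. All edges of $\mathcal E_s$ labelled $(w,w')$ then have the same coefficient $1_U(w)-1_U(w')$ in $\epsilon_s(U)$. Hence
$$|\epsilon_s(U)|\le\sum_{e\in B_0}|\epsilon_e|+\sum_{(w,w')}P_{ww'},$$
where $P_{ww'}$ is the largest absolute partial sum, in order of arrival, of the errors with that label. The right side does not depend on $(s,U)$, and there are at most $(2\lambda/\eta)^2$ labels.

Outside an event of probability at most $\lambda k\,\mathbb P(|\epsilon|>k)$, we may replace each $\epsilon_e$, $e\in B$, by $\epsilon_e1\{|\epsilon_e|\le k\}$. The sum over $B_0$ then has mean at most $\delta k/4$. Centering the partial sums costs at most $\lambda k\,\mathbb E(|\epsilon|;|\epsilon|>k)$, which is below $\delta k/4$ for large $k$. By the inequalities of Chebyshev and Kolmogorov, for large $k$ we may take
$$\beta_j=\lambda k\,\mathbb P(|\epsilon|>k)+C_{\delta,\lambda,\eta}\,k^{-1}\mathbb E(\epsilon^2;|\epsilon|\le k).$$
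This is summable over $k=2^j$ because $\mathbb E|\epsilon|<\infty$. ∎

*Sufficiency.* Let $q>1$ and $a>0$. Symmetrize and split the errors at $|\epsilon_e|=a$. By (T1) and Theorem 3.2,
$$\mathbb E\|\widehat\mu_s-\mu_s\|\le Ca\gamma_s+C_q\{\gamma_s+\Lambda_q(\mathcal G_s)\}\{\mathbb E(|\epsilon|^q;|\epsilon|>a)\}^{1/q}.$$
Let $s\to\infty$ and then $a\to\infty$.

For $q=1$, apply Lemma A.6 to each graph separately. Every cut of $\mathcal G_s$ has at least $1/\rho_s$ edges, so (A.3) gives
$$\mathbb P(\|\widehat\mu_s-\mu_s\|>2\delta\ell_s)\le\sum_{2^j\ge1/\rho_s}\beta_j\to0.$$

For $1\le q<q'<2$, Theorem 3.2 gives $\gamma\le C_{q'}\Lambda_{q'}\le C_{q'}\Lambda_q^{q/q'}\rho^{1-q/q'}$. This proves the last sentence of the theorem.

*Necessity.* Proposition 4.1 gives $\gamma_s\to0$, and hence $\rho_s\to0$.

Suppose $\Lambda_q(\mathcal G_s)$ is unbounded. Choose $s_l\to\infty$ and $t_l\le1$ with $t_l^q\,\#\{e:R_e^{s_l}\ge t_l\}\ge4^l$. Take the symmetric law with total mass $2^{-l}t_l^q$ at $\pm2/t_l$ for each $l\ge1$, and the remaining mass at zero. Its $q$th moment is finite, and $\psi(1)\ge2^l$ on $\mathcal G_{s_l}$. By (T4), $\liminf_l\mathbb P(\|\widehat\mu_{s_l}-\mu_{s_l}\|>1)\ge1/2$.

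Finally let $q=1$ and suppose $\ell_s$ is unbounded. Consider
$$\zeta=\sum_{i\ge1}2^{-i}(1-Z_i/p_i),$$
where the $Z_i$ are independent Bernoulli$(p_i)$ variables. It is integrable with mean zero. Choose the $p_l$ inductively, as follows. Let $v_l$ be the variance of the sum of the first $l-1$ terms. Pick $s_l>s_{l-1}$ with $\ell_{s_l}\ge4^l$ and $\rho_{s_l}\max(v_l,n_{s_{l-1}})\le1$, and put $p_l=2^{-l}/n_{s_l}$. Note that $n_{s_l}\ge1/\rho_{s_l}\ge n_{s_{l-1}}$.

Let $I$ be a current attaining $\ell_{s_l}$. Let the errors be independent copies of $\zeta$, multiplied by fixed signs that agree with those of $I$ on $\mathcal G_{s_l}$. In a nested sequence the signs on $\mathcal G_{s_{l-1}}$ are already fixed, but those edges carry a total absolute current of at most $n_{s_{l-1}}\rho_{s_l}\le1$.

With probability at least $1-2^{1-l}$, all $Z_i$ with $i\ge l$ vanish on all edges of $\mathcal G_{s_l}$. On that event, $\langle I,\epsilon\rangle$ is at least $2^{1-l}(4^l-2)$ plus a centered variable of variance at most one. The error therefore diverges in probability along $s_l$. ∎

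### Proof of Proposition 4.1

Let $\zeta_e$ be the difference of two independent copies of the error. Let $\xi_e=\zeta_e1\{|\zeta_e|\le a\}$, with $a$ large enough that $\mathbb E|\xi_e|>0$. Since $2\xi_e-\zeta_e$ has the law of $\zeta_e$, the variables $W_s=\|\sum\xi_ex_e^s\|$ tend to zero in probability.

By (T4) and Cauchy–Schwarz, for each $\eta>0$,
$$\mathbb EW_s\le\eta+C(\mathbb EW_s+a)\,\mathbb P(W_s>\eta)^{1/2}.$$
Thus $\mathbb EW_s\to0$. Jensen's inequality then gives $b_s:=\mathbb E\|\sum\kappa_ex_e^s\|\to0$.

Theorem 1.1 of Bednorz and Latała (2014) states that a set $T\subset\mathbb R^n$ with $b=\mathbb E\sup_{c\in T}\langle\kappa,c\rangle$ is contained in a sum $T_1+T_2$, where
$$\sup_{c\in T_1}\sum_e|c(e)|\le Cb,\qquad \mathbb E\sup_{c\in T_2}\langle g,c\rangle\le Cb.$$
Apply it to $T=\{I_{uv}\}$, and let $\Pi=\mathbf M\mathbf N^+\mathbf M^\top$. We have $\langle g,I_{uv}\rangle=\langle\Pi g,I_{uv}\rangle$ and $\|\Pi g\|_\infty\le\|\sum g_ex_e\|$. By (T2), replacing $g$ by $\Pi g$ does not increase the expected supremum over $T_2$. Hence $\gamma_s\le Cb_s\gamma_s+Cb_s$, and $\gamma_s\to0$. ∎

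### Proof of Theorem 4.2

In the next two lemmas the nested sequence is finite, $\bar\rho=\max_s\rho_s$, and $B$ is a nonempty set of edges. Put $T=\{(s,u,v):u,v\in\mathcal V_s\}$ and $c_{(s,u,v)}=I^s_{uv}$.

**Lemma A.7.** *For $0<\delta\le1$ there is a map $\pi:T\to T$ with at most $(2|B|/\delta)^C$ values such that $|c_\tau(e)-c_{\pi\tau}(e)|\le3\delta\sqrt{\bar\rho}$ for all $\tau\in T$ and $e\in B$.*

*Proof.* Group the stages by the values of $|B\cap\mathcal E_s|$ and $\lfloor\delta^{-2}\sum_{e\in B\cap\mathcal E_s}R^s_e\rfloor$. There are at most $(|B|+1)(|B|/\delta^2+1)$ groups. Replace $s$ by the last stage $s'$ of its group. By Lemma 2.1(iii), each current on $B$ changes by at most $\delta\sqrt{\bar\rho}$.

The map $v\mapsto(x_e^{s'}(v))_{e\in B\cap\mathcal E_{s'}}$ has energy $\sum_{e\in B\cap\mathcal E_{s'}}R_e^{s'}\le|B|$. Lemma A.1 gives at most $1+32|B|/\delta^2$ cells on which it has diameter at most $\delta\sqrt{\bar\rho}$. Replace $u$ and $v$ by representatives of their cells. ∎

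**Lemma A.8.** *Let $\xi_e$, $e\in B$, be independent and centered, with variances at most $w^2$. For fixed $u\ne v$,*
$$\mathbb E\max_s\Big|\sum_{e\in B}\xi_eI^s_{uv}(e)\Big|\le Cw\sqrt{\bar\rho}\,\log(2|B|),$$
*where the maximum is over the stages containing $u$ and $v$.*

*Proof.* Let $J=\lceil\log_2|B|\rceil$. For $0\le l\le J$, let $s_l$ be the first stage with the same value of $\lceil2^lR^s(u,v)/\bar\rho\rceil$ as $s$. As $s$ varies, $s_l$ takes at most $2^l$ values, and it determines $s_{l-1}$.

By Lemma 2.1(iii), the increment of the sum from $s_{l-1}$ to $s_l$ has variance at most $2^{1-l}w^2\bar\rho$. The largest such increment therefore has expected absolute value at most $w\sqrt{2\bar\rho}$. The initial term contributes at most $w\sqrt{\bar\rho}$. The remainder from $s_J$ to $s$ is at most $|\xi|_2\sqrt{2^{-J}\bar\rho}$, whose mean is at most $w\sqrt{\bar\rho}$. ∎

*Part (a).* If the LSE converges almost surely under normal errors, then $\sup_s\|\widehat\mu_s-\mu_s\|$ is an almost surely finite Gaussian supremum. It is therefore integrable (Ledoux and Talagrand 1991, Corollary 3.2), and dominated convergence gives $\Gamma_s\to0$.

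If $\Lambda_q^*=\infty$, choose $t_l\le1$ with $t_l^q\,\#\{e:r_e\ge t_l\}\ge4^l$, and use the symmetric law from the proof of Theorem 4.1. By Borel–Cantelli, $r_e|\epsilon_e|>1$ for infinitely many $e$, almost surely. Apply (T4) to the seminorm given by the largest range over the stages $s,\dots,s''$, and let $s''\to\infty$. For every $s$ this gives
$$\mathbb P\Big(\sup_{s'\ge s}\|\widehat\mu_{s'}-\mu_{s'}\|>1\Big)\ge\tfrac12.$$
The necessity of bounded $\ell_s$ when $q=1$ was proved, for nested sequences too, with Theorem 4.1.

*Part (b), $q=1$.* Combine Lemma A.6, the Borel–Cantelli lemma and (A.3). Every cut of $\mathcal G_s$ has at least $1/\rho_s$ edges, so almost surely $\limsup_s\|\widehat\mu_s-\mu_s\|\le2\delta\sup_s\ell_s$ for each $\delta>0$.

*Part (b), $q\ge2$.* Constants may now depend on $q$ and on the infinite sequence of graphs, but not on the error law. We claim that
$$\mathbb E\sup_s\|\widehat\mu_s-\mu_s\|\le C(\mathbb E|\epsilon|^q)^{1/q}. \tag{A.4}$$
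Given (A.4), symmetrizing and splitting at $|\epsilon_e|=a$ yields
$$\mathbb E\sup_{s'\ge s}\|\widehat\mu_{s'}-\mu_{s'}\|\le Ca\Gamma_s+C\{\mathbb E(|\epsilon|^q;|\epsilon|>a)\}^{1/q}.$$
Letting $s\to\infty$ and then $a\to\infty$ proves almost sure convergence.

To prove (A.4), we may take the errors IID and symmetric with $\mathbb E|\epsilon|^q=1$. By monotone convergence we may keep finitely many stages, provided the constants do not depend on their number. For $j\ge0$ let $B_j=\{e:2^{-j-1}<r_e\le2^{-j}\}$, ignoring empty blocks. Then
$$|B_j|\le C2^{jq},\qquad\sum_e\mathbb P(r_e|\epsilon_e|>t)\le Ct^{-q}.$$
Lemma A.7 provides maps $\pi_j$ with
$$\log|\pi_j(T)|\le C(j+1),\qquad\sum_{e\in B_j}|c_\tau(e)-c_{\pi_j\tau}(e)|\le2^{-j}. \tag{A.5}$$

First consider the moderate errors $\xi_{ej}=\epsilon_e1\{e\in B_j,\ |\epsilon_e|\le2^{j/2}\}$. Use (T1) and Lemma A.5 with $b_e=r_e$ and $t_j=2^{-j/2}$. By (A.5), $a_j\le2^{1-j}$. These errors therefore contribute at most $C\Gamma_1+C\sum_j(j+1)2^{-j/2}\le C$.

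Among the other errors, those with $r_e|\epsilon_e|>1$ contribute at most $C$ by the triangle inequality. The rest are split into levels $k\ge0$. Fix $k$, and for $e\in B_j$ put
$$\xi_e=\epsilon_e1\{|\epsilon_e|>2^{j/2},\ 2^{-k-1}<r_e|\epsilon_e|\le2^{-k}\}.$$
This variable vanishes unless $j>2k-2$.

If $q>2$, then $\mathbb E\xi_e^2\le2^{-j(q-2)/2}$. If $q=2$, every stage containing an edge $e\in B_j$ has $n_s\ge1/r_e\ge2^j$, and hence $\rho_s\le C2^{-cj}$. Apply Lemma A.8 to $B_j$ and the stages that meet it. In both cases the bound is $C(j+1)2^{-\theta j}$ for some $\theta\in(0,1]$. Sum over $j>2k-2$, and then use (T4) with $b=2^{-k}$. For every fixed pair $u,v$ and every $p\ge1$,
$$\Big(\mathbb E\max_s\Big|\sum_e\xi_eI^s_{uv}(e)\Big|^p\Big)^{1/p}\le C_p2^{-\theta k}. \tag{A.6}$$
The same bound holds for the maximum $W_{uv}^{ff'}$ obtained by omitting two given edges $f,f'$ from the sum.

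Let $A=\{e:\xi_e\ne0\}$. By independence, $\mathbb E|A|^2\le C2^{2kq}$. Lemma 2.1(ii), applied at each stage, gives
$$\max_s\Big\|\sum_{e\in\mathcal E_s}\xi_ex_e^s\Big\|\le2^{1-k}+\max W_{uv}^{ff'},$$
where the last maximum runs over $f,f'\in A$, ends $u$ of $f$ and ends $v$ of $f'$. The variable $W_{uv}^{ff'}$ is independent of the event $\{f,f'\in A\}$. Bound the $p$th power of the maximum by the sum of $p$th powers and use (A.6). The expected maximum is at most
$$(4\,\mathbb E|A|^2)^{1/p}\,C_p2^{-\theta k}.$$
With $p=4q/\theta$ this is at most $C2^{-\theta k/2}$. Summing over $k$ proves (A.4).

*Part (c).* Since $r_e\le1$, Condition 4.2 for $q=2$ implies the same condition for every larger exponent, and (b) applies.

Let $1<q<2$, and choose $q'\in(q,2]$ with $\mathbb E|\epsilon|^{q'}<\infty$. Constants may now depend on this moment. By (T1), (T2), (A.5) and monotone convergence,
$$\mathbb E\sup_s\Big\|\sum_{e\in B_j\cap\mathcal E_s}\epsilon_ex_e^s\Big\|\le C2^{-j}+C\sqrt{j+1}\,2^{-j}\,\mathbb E\Big(\sum_{e\in B_j}\epsilon_e^2\Big)^{1/2}\le C\sqrt{j+1}\,2^{-j(1-q/q')}.$$
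This is summable in $j$. The blocks with $j\le J$ contain finitely many edges, and each contributes at most $\rho_s|\epsilon_e|\to0$. Letting $J\to\infty$ proves (c).

For $q<2$, the proofs of (b) and (c) used $\Gamma_s\to0$ only through $\rho_s\to0$. Applied to normal errors, together with the first step of (a), they prove the last sentence of the theorem.

*Part (d).* Start from a single edge with an end $o$. Build the graphs in rounds indexed by $h=2,4,8,\dots$.

In the first stage of a round, join every existing item other than $o$ to $o$ by $D\ge h$ new edges. Take $D$ so large that these edges satisfy $\sum r_e^q\le KD^{1-q}\le1/h$.

Choose an integer $W\ge8h^2$ with $h\sum_{p\ge1}W^{p(1-q)}\le1/h$. Since $q<2$, we can choose distinct powers of two $d_1,\dots,d_h$, none used before, with $\lceil d_i^{q-1}\rceil/d_i\le W^{-2^h}$. Let $P_i$ be a path on new vertices with $\lceil d_i^{q-1}\rceil$ links, each made of $d_i$ parallel edges. It has between $d_i^q$ and $2d_i^q$ edges, and resistance at most $W^{-2^h}$.

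The round continues with stages $p=1,\dots,2^h$, and the paths arrive at $p=1$. At stage $p$, add $h$ connectors of $W^p$ parallel edges each, forming a chain $o,P_1,\dots,P_h$. Each of the $2^h$ choices of directions for traversing the paths is used at one stage.

The chain has resistance at most $2hW^{-p}\le1/h$, so $\rho_s\le2/h$ throughout the round. Over all rounds, the path edges with $r_e\ge t$ number at most $\sum_{2^a\le1/t}2\cdot2^{aq}\le Ct^{-q}$. The other edges satisfy $\sum r_e^q<\infty$. Thus Condition 4.2 holds.

Send a unit current from $o$ to the far end $v$ of the chain at stage $p$. Edges from earlier rounds carry none. The earlier connectors of this round have at most $2hW^{p-1}$ edges, each carrying at most $R(o,v)\le2hW^{-p}$. Together they carry at most $4h^2/W\le1/2$. Cutting the chain inside $P_i$ shows that $P_i$ carries a current of at least $1/2$ in its chosen direction.

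Let the errors be IID and symmetric, with total mass $d_i^{-q}$ at $\pm2d_i/h$ for every path of every round, and the remaining mass at zero. Then $\mathbb E|\epsilon|^q=2^q\sum_hh^{1-q}<\infty$.

Let $Z_i$ be the sum of the errors on $P_i$, oriented along the path and divided by $d_i$. The contribution of $P_i$ to $\langle I_{ov},\epsilon\rangle$ is $Z_i$ times its signed current. By (T4), $\mathbb P(|Z_i|>1/h)\ge1/4$. So with probability at least $1/7$, at least $h/8$ of the indices have $|Z_i|>1/h$.

On this event, consider the stage whose directions match the signs of the $Z_i$. There the paths contribute at least $1/16$. Given the path errors, the contribution of the connectors is symmetric. In every round, therefore, the error reaches $1/16$ at some stage with probability at least $1/14$. This rules out almost sure convergence. ∎

### Proof of Lemma 4.1

Let $a$ be the supremum in the statement, and number the items in order of arrival. Fix $u<v$. By Lemma 2.1(iii), the variables $\langle g,I^{s'}_{uv}\rangle$, over the stages $s'\ge s$ containing $v$, have the law of a Brownian motion at the times $R^{s'}(u,v)\le a^2/\log v$. By the reflection principle, their largest absolute value exceeds $ya$ with probability at most $4v^{-y^2/2}$. Sum over $u<v$ and integrate over $y\ge3$. ∎
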